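\documentclass[final, journal]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{\LARGE \bf A short stability proof for linear harmonic based\\ model predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Krupa, Limon and Alamo for harmonic based model predictive control. The theorem concerns a constrained controllable linear system, positive definite quadratic costs, and a prediction horizon no shorter than the controllability index. It states that the best admissible steady state for the given set-point is stable, and that the closed loop converges to it from every feasible initial state without violating the constraints. Earlier proofs rest on an auxiliary argument in which the artificial reference is moved towards the target. We keep the artificial reference fixed and evaluate the value function at a state slightly farther from the target. Convexity bounds this value from below, a dead-beat input bounds it from above, and comparing the two bounds gives convergence. The proof needs no contradiction argument, case distinction, compactness assumption or Lyapunov theorem. Under the same assumptions, the two bounds also give exponential convergence, with a rate that depends on the initial cost.
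\end{abstract}

\section{Introduction} \label{sec:intro}

Model predictive control (MPC) usually obtains its stability guarantees by forcing the predicted state to end at, or near, the desired set-point \cite{Rawlings}. With a short prediction horizon, this may become impossible when the set-point changes. \textit{MPC for tracking} \cite{Limon08, Limon18} avoids the problem by letting the optimizer choose the steady state at which the prediction ends. An offset cost penalizes the distance from this \textit{artificial reference} to the set-point.

In \textit{harmonic based MPC} (HMPC), introduced in \cite{Krupa19}, the artificial reference is a constant plus a sinusoid, so the system need not come to rest within the horizon. Krupa, Limon and Alamo proved that HMPC asymptotically stabilizes a controllable linear system whenever the horizon is at least the controllability index \cite[Theorem 3]{Krupa}. The formulation was later extended to sinusoidal targets \cite{Krupa23}; see \cite{Tutorial} for a survey.

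Stability proofs for these controllers share one difficulty. Shifting the optimal prediction by one sample shows that the state approaches the artificial reference, but not that the artificial reference approaches the target. The established remedy is to build a second candidate solution whose reference is slightly closer to the target. In \cite[Lemma 2]{Krupa}, which follows \cite[Lemma 1]{Limon18}, this candidate drives a proof by contradiction, and the same pattern is used in recent work \cite{Brandle}. Quantitative versions, which give exponential stability for nonlinear systems, proceed by a case distinction \cite[Theorem 8]{Kohler20} or again by contradiction \cite[Lemma 2]{Kohler23}. The latter argument goes back to \cite{Soloperto} and is the shortest one known to us. Both \cite{Kohler20} and \cite{Kohler23} assume compact constraints, whereas \cite{Krupa} does not.

In this paper we prove \cite[Theorem 3]{Krupa} in full by using the convexity of the value function. Let $W$ be the optimal cost, normalized to vanish at the target $x^\circ$, and let $e$ be the difference between the state $x$ and its optimal artificial reference. If $e$ and $t>0$ are small, then
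\begin{align*}
(1+t)W(x) &\le W\big(x+t(x-x^\circ)\big)\\
          &\le W(x)+\gamma\|e+t(x-x^\circ)\|^2
\end{align*}
for a constant $\gamma$. The first inequality is convexity. The second is the cost of steering the displaced state back to the \textit{same} artificial reference. Along the closed loop $e$ tends to zero, so the limit $W_\infty$ of the cost satisfies $tW_\infty=O(t^2)$, and hence $W_\infty=0$.

Several ingredients are not new. The shifted prediction, the dead-beat estimate and the convexity of the value function are standard in linear MPC \cite{Rawlings}; for the uniform dead-beat estimate, compare \cite[Proposition 4]{Kohler20}. Playing a term of order $t$ against one of order $t^2$ is also the principle behind the proofs cited above. Bounding a convex value function from above by a smooth function that touches it is, up to sign, the device of Benveniste and Scheinkman \cite{BS}. Our contribution is to replace the auxiliary argument on the artificial reference with the displayed inequality. No result of the cited works is used in the proofs.

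Section \ref{sec:problem} fixes the system and the control objective, and Section \ref{sec:HMPC} recalls the controller. The theorems are stated in Section \ref{sec:main}. Section \ref{sec:comparison} compares our proof with earlier ones, Section \ref{sec:rate} gives the rate of convergence, and Section \ref{sec:conclusions} concludes. The appendices contain the proofs.

\subsubsection*{Notation}
We write $\Z_i^j\doteq\{i,\dots,j\}$, and $(x,u)$ for the vector obtained by stacking $x$ and $u$. Inequalities between vectors and the modulus $|\cdot|$ are taken componentwise. The imaginary unit is $\ii$. The Euclidean norm is $\|\cdot\|$. Positive definite matrices are real and symmetric. For such a matrix $P$ and a real or complex vector $v$, we let $\|v\|_P^2\doteq\bar v^\top Pv$, and $\lambda_{\min}(P)$ is the smallest eigenvalue of $P$.

\section{Problem formulation} \label{sec:problem}

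The plant is the controllable linear system
\begin{equation} \label{eq:model}
x(k+1)=Ax(k)+Bu(k),
\end{equation}
with state $x(k)\in\R^n$ and input $u(k)\in\R^m$. A sequence of pairs $v=(x,u)$ that obeys \eqref{eq:model} is called a \textit{trajectory}. At every sample time, $v$ must belong to
\begin{equation} \label{eq:Z}
\cZ\doteq\{v\in\R^{n+m}: z_m\le Gv\le z_M\},
\end{equation}
where $G=[\,C\;\;D\,]\in\R^{n_z\times(n+m)}$. This set may be unbounded.

As in \cite{Krupa}, fix a vector $\epsilon$ with positive components such that $\hat z_m\doteq z_m+\epsilon<\hat z_M\doteq z_M-\epsilon$, and let
\begin{equation*}
\hat\cZ\doteq\{v\in\R^{n+m}:\hat z_m\le Gv\le\hat z_M\}.
\end{equation*}

\begin{definition} \label{def:admissible}
An admissible steady state is a pair $(x,u)\in\hat\cZ$ with $x=Ax+Bu$.
\end{definition}

A set-point $v_r=(x_r,u_r)\in\R^{n+m}$ is given. It need not be a steady state, nor belong to $\cZ$. The objective is to stabilize the admissible steady state nearest to it.

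\section{Harmonic based MPC for tracking} \label{sec:HMPC}

We restate the controller of \cite[Section IV]{Krupa} in compact notation. Fix a horizon $N\ge1$ and a frequency $w>0$. The artificial reference has parameters $h=(v_e,v_s,v_c)$, where $v_e=(x_e,u_e)$, $v_s=(x_s,u_s)$ and $v_c=(x_c,u_c)$. Its value $h_j=(x_{hj},u_{hj})$ at prediction step $j\in\Z$ is
\begin{equation*}
h_j=v_e+v_s\sin(w(j-N))+v_c\cos(w(j-N)).
\end{equation*}
With $\zeta\doteq\cos w+\ii\sin w$ and the phasor $v_p=(x_p,u_p)\doteq v_c-\ii v_s$, this reads
\begin{equation} \label{eq:phasor}
h_j=v_e+\re(\zeta^{j-N}v_p).
\end{equation}

The parameters are restricted to the closed convex set $\cH$ defined by
\begin{subequations} \label{eq:H}
\begin{gather}
x_e=Ax_e+Bu_e,\qquad \zeta x_p=Ax_p+Bu_p, \label{eq:H:dyn}\\
\hat z_m+|Gv_p|\le Gv_e\le\hat z_M-|Gv_p|. \label{eq:H:cone}
\end{gather}
\end{subequations}
These are exactly the constraints of \cite{Krupa}. Indeed, the real and imaginary parts of the second equation in \eqref{eq:H:dyn} give
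\begin{align*}
x_s\sin w+x_c\cos w&=Ax_c+Bu_c,\\
x_s\cos w-x_c\sin w&=Ax_s+Bu_s,
\end{align*}
and the $i$-th component of $|Gv_p|$ is $\sqrt{(Gv_s)_i^2+(Gv_c)_i^2}$.

We call $y=(v_0,\dots,v_{N-1},h)$, with $v_j=(x_j,u_j)$, a \textit{plan from $x_0$} if $h\in\cH$ and
\begin{equation} \label{eq:plan}
v_j\in\cZ,\quad x_{j+1}=Ax_j+Bu_j,\quad j\in\Z_0^{N-1},
\end{equation}
where $x_N$ stands for $x_{hN}=x_e+x_c$. Thus, the last equation of \eqref{eq:plan} is the terminal constraint. The plans from all initial states form a closed convex set $\cY$. The cost of a plan is
\begin{equation} \label{eq:cost}
H(y)\doteq\sum_{j=0}^{N-1}\|v_j-h_j\|_L^2+V(h),
\end{equation}
where the offset cost is
\begin{align}
V(h)&\doteq\|v_e-v_r\|_E^2+\|v_s\|_F^2+\|v_c\|_F^2 \nonumber\\
    &=\|v_e-v_r\|_E^2+\|v_p\|_F^2. \label{eq:offset}
\end{align}
The weights $L=\diag(Q,R)$, $E=\diag(T_e,S_e)$ and $F=\diag(T_h,S_h)$ are positive definite throughout the paper. In \cite{Krupa}, $T_h$ and $S_h$ are also assumed to be diagonal, which we do not need.

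At a state $x$, the HMPC controller solves
\begin{equation} \label{eq:HMPC}
H^*(x)\doteq\min\{H(y): y\in\cY,\; x_0=x\}
\end{equation}
and applies the first input of the minimizer $y^*(x)$. The \textit{feasibility region} $\cX$ is the set of states from which a plan exists. It does not depend on $v_r$.

The quadratic function $H$ has a positive definite Hessian, because its second order part is a sum of squares that vanishes only when $h=0$ and every $v_j=0$. Hence, $y^*(x)$ exists and is unique for each $x\in\cX$.

\section{Stability by convexity of the value function} \label{sec:main}

This section states the results of \cite{Krupa} that we reprove. We first identify the target of the closed loop.

\begin{definition}[Target] \label{def:target}
The target $v^\circ=(x^\circ,u^\circ)$ is the admissible steady state that minimizes $\|v-v_r\|_E^2$, and $V^\circ$ is the minimum value. We let $h^\circ\doteq(v^\circ,0,0)$ and $y^\circ\doteq(v^\circ,\dots,v^\circ,h^\circ)$.
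\end{definition}

The next lemma includes \cite[Lemma 1]{Krupa}. It shows that $h^\circ$ is the \textit{optimal artificial harmonic reference}, defined there as the minimizer of $V$ over $\cH$.

\begin{lemma} \label{lem:target}
If $\cX\neq\emptyset$, the target exists and is unique. Moreover, $h^\circ$ minimizes $V$ over $\cH$ and $y^\circ$ minimizes $H$ over $\cY$, both with value $V^\circ$.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, the center $v_e$ of any $h\in\cH$ is an admissible steady state. So these steady states form a nonempty closed convex set, and $v^\circ$ is the projection of $v_r$ onto it in the norm $\|\cdot\|_E$. It follows that $V(h)\ge\|v_e-v_r\|_E^2\ge V^\circ$ on $\cH$, and $H(y)\ge V(h)\ge V^\circ$ on $\cY$. Equality holds at $h^\circ\in\cH$ and $y^\circ\in\cY$.
\end{proof}

Recursive feasibility \cite[Theorem 1]{Krupa} comes from the usual shift. We record its effect on the cost at the same time.

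\begin{theorem}[Recursive feasibility] \label{thm:feas}
Let $y$ be a plan, and extend it by $v_j\doteq h_j$ for $j\ge N$. Then $\{v_j\}_{j\ge0}$ is a trajectory in $\cZ$, and there is a plan $y^+$ from $Ax_0+Bu_0$ with
\begin{equation*}
H(y^+)=H(y)-\|v_0-h_0\|_L^2.
\end{equation*}
\end{theorem}

\begin{proof} \renewcommand{\qedsymbol}{}
Given in Appendix \ref{app:feas}.
\end{proof}

\begin{definition}[Controllability index]
The controllability index of \eqref{eq:model} is the least $j\ge1$ such that $[B,AB,\dots,A^{j-1}B]$ has full row rank.
\end{definition}

The main theorem is \cite[Theorem 3]{Krupa}, with its three conclusions written out.

\begin{theorem}[Asymptotic stability] \label{thm:main}
Let \eqref{eq:model} be controllable, let $N$ be at least its controllability index, and let $\cX\ne\emptyset$. For any $w>0$ and any set-point $v_r$, the closed-loop pairs $v(k)=(x(k),u(k))$ generated by \eqref{eq:HMPC} have the following properties.
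\begin{enumerate}
\item If $x(0)\in\cX$, then $x(k)\in\cX$ and $v(k)\in\cZ$ for all $k\ge0$.
\item There are $\rho,c>0$ such that $\|x(0)-x^\circ\|\le\rho$ implies $x(0)\in\cX$ and $\|v(k)-v^\circ\|\le c\|x(0)-x^\circ\|$ for all $k\ge0$.
\item If $x(0)\in\cX$, then $v(k)\to v^\circ$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof} \renewcommand{\qedsymbol}{}
Given in Appendix \ref{app:main}.
\end{proof}

The proof has a geometric reading. Every artificial reference $h$ places a piece of a paraboloid above the graph of $H^*$, with its vertex over $x_{h0}$ at height $V(h)$. If a state coincides with its optimal artificial reference, this vertex touches the graph. A convex function can be touched in this way only at its minimum. Since all the pieces have the same size and curvature, the conclusion persists when the state merely approaches its artificial reference.

\section{Comparison with earlier proofs} \label{sec:comparison}

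All the proofs discussed here, ours included, use a shifted plan and a local quadratic bound on the tracking cost. They differ in how they pass from a vanishing tracking error $e$ to convergence to the target.

\subsection{The original proof}

In \cite[Lemma 2]{Krupa}, it is shown by contradiction that $e=0$ only at the target. The argument interpolates between two artificial references, builds a dead-beat solution for the interpolated one, and differentiates a bound on its cost. The main proof then derives a lower bound on the value function, uses a second dead-beat construction for an upper bound, and invokes a Lyapunov theorem stated for continuous closed-loop maps.

Our proof has no counterpart of that lemma. A single dead-beat estimate gives both stability and convergence, and the lower bound is a Taylor expansion of $H$ at $y^\circ$. We never pass to a limit in the argument of the control law or of the value function, so their continuity plays no role. Separately, phasor notation reduces the trigonometric computations of \cite[Appendices A and B]{Krupa} to multiplication by $\zeta$. That saving is only one of presentation.

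\subsection{The quantitative proofs}

The proof of \cite[Theorem 8]{Kohler20} splits into two cases, according to whether $e$ is large or small relative to the distance from the artificial reference to the target. Each case has its own candidate, and the threshold must be matched to an interpolation parameter. In \cite[Lemma 2]{Kohler23}, which treats steady state references, the same squared distance is bounded by a multiple of the first stage cost. One assumes the opposite, constructs a better reference, and chooses two small constants in turn so that the new candidate is feasible and cheaper. In both papers, compactness supplies uniform constants, and the conditions of a Lyapunov theorem are then verified.

Here no such intermediate bound is needed. There is one free parameter, and it is sent to zero. The approaches are related: expanding our convexity step yields a plan whose reference lies between the current one and $h^\circ$. Convexity spares us from constructing that plan and estimating its cost. It also limits the scope of our argument, since \cite{Limon18, Kohler20, Soloperto, Kohler23} cover nonlinear systems, whose value functions need not be convex.

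\section{Rate of convergence} \label{sec:rate}

Choosing the free parameter, instead of sending it to zero, gives a rate. This is not needed for Theorem \ref{thm:main}. It is the analogue for HMPC, with possibly unbounded $\cZ$, of the exponential estimates in \cite{Kohler20, Kohler23}. From here on, let
\begin{equation} \label{eq:W}
W(x)\doteq H^*(x)-V^\circ,\qquad W_k\doteq W(x(k)).
\end{equation}

\begin{corollary} \label{cor:rate}
Under the assumptions of Theorem \ref{thm:main}, there are constants $a,\alpha>0$ and $b\in(0,1)$, independent of $v_r$ and of $x(0)\in\cX$, such that
\begin{equation*}
W_{k+1}\le W_k-\min\{a,\,bW_k\},\quad k\ge0,
\end{equation*}
and, if $W_0>0$,
\begin{equation*}
\alpha\|v(k)-v^\circ\|^2\le\big(1-\min\{a/W_0,\,b\}\big)^kW_0.
\end{equation*}
\end{corollary}

\begin{proof} \renewcommand{\qedsymbol}{}
Given in Appendix \ref{app:rate}.
\end{proof}

\section{Conclusions} \label{sec:conclusions}

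For a controllable linear system, positive definite weights and a horizon at least equal to the controllability index, the asymptotic stability of HMPC follows from three facts about its value function. It decreases by at least the first stage cost, it is convex with quadratic growth, and it lies below a paraboloid near each artificial reference. Evaluating it just beyond the current state, on the ray from the target, gives the theorem of Krupa, Limon and Alamo and an exponential rate that depends on the initial cost.

\appendices

\section{Collection of properties} \label{app:properties}

The first property is the phasor form of \cite[Properties 1--3]{Krupa}. The second is elementary convex analysis.

\begin{property} \label{prop:harmonic}
For each $h\in\cH$, the sequence $\{h_j\}$ is a trajectory in $\hat\cZ$, and there is an $h^+\in\cH$ with $V(h^+)=V(h)$ and $h^+_j=h_{j+1}$ for all $j$.
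\end{property}

\begin{proof}
By \eqref{eq:phasor} and \eqref{eq:H:dyn},
\begin{equation*}
Ax_{hj}+Bu_{hj}=x_e+\re(\zeta^{j+1-N}x_p)=x_{h,j+1}.
\end{equation*}
Also $|Gh_j-Gv_e|\le|Gv_p|$, so $h_j\in\hat\cZ$ by \eqref{eq:H:cone}. Define $h^+$ by replacing $v_p$ with $\zeta v_p$. This advances \eqref{eq:phasor} by one step and, since $|\zeta|=1$, preserves \eqref{eq:H} and \eqref{eq:offset}.
\end{proof}

\begin{property} \label{prop:convex}
Let $\cX\ne\emptyset$. Then $\cX$ and $W$ are convex, $W(x^\circ)=0$, and there is an $\alpha>0$, independent of $v_r$, such that
\begin{equation} \label{eq:growth}
W(x)\ge\alpha\|y^*(x)-y^\circ\|^2,\quad x\in\cX.
\end{equation}
\end{property}

\begin{proof}
A convex combination of optimal plans is a plan from the same combination of their initial states. As $H$ is convex, so are $\cX$ and $W$. By Lemma \ref{lem:target}, $y^\circ$ minimizes $H$ over the convex set $\cY$. Hence $W(x^\circ)=0$ and, for $y\in\cY$ and $d=y-y^\circ$, the linear term in
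\begin{equation*}
H(y)-V^\circ=\nabla H(y^\circ)^\top d+\tfrac12d^\top(\nabla^2H)\,d
\end{equation*}
is nonnegative. Take $\alpha=\tfrac12\lambda_{\min}(\nabla^2H)$.
\end{proof}

\section{Proof of recursive feasibility} \label{app:feas}

\begin{proof}[Proof of Theorem \ref{thm:feas}]
The extended sequence is a trajectory in $\cZ$ by \eqref{eq:plan} and Property \ref{prop:harmonic}. Since $v_{N+1}=h^+_N$, it follows that $y^+\doteq(v_1,\dots,v_N,h^+)$ is a plan from $x_1=Ax_0+Bu_0$. Its cost is $\sum_{j=1}^N\|v_j-h_j\|_L^2+V(h)$, and the term $j=N$ is zero.
\end{proof}

\section{Proof of asymptotic stability} \label{app:main}

Controllability enters only through the following dead-beat estimate.

\begin{lemma} \label{lem:deadbeat}
Under the assumptions of Theorem \ref{thm:main}, there are $\rho,\gamma>0$, independent of $v_r$, such that for all $h\in\cH$ and all $d\in\R^n$ with $\|d\|\le\rho$ we have $x_{h0}+d\in\cX$ and
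\begin{equation*}
W(x_{h0}+d)\le V(h)-V^\circ+\gamma\|d\|^2.
\end{equation*}
\end{lemma}

\begin{proof}
The matrix $[A^{N-1}B,\dots,AB,B]$ has a right inverse. Applying it to $-A^Nd$ gives inputs, linear in $d$, that steer \eqref{eq:model} from $d$ to $0$ in $N$ steps. Write $M_jd$, $j\in\Z_0^{N-1}$, for the resulting state-input pairs. Choose $\rho>0$ so that $|GM_jd|\le\epsilon$ for all $j$ whenever $\|d\|\le\rho$, and $\gamma>0$ so that $\sum_j\|M_jd\|_L^2\le\gamma\|d\|^2$ for all $d$.

Let $\|d\|\le\rho$ and $v_j\doteq h_j+M_jd$. By Property \ref{prop:harmonic} and linearity, these pairs steer $x_{h0}+d$ to $x_{hN}$. They lie in $\cZ$ because $h_j\in\hat\cZ$. Together with $h$, they form a plan of cost at most $V(h)+\gamma\|d\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Claim (i) follows from Theorem \ref{thm:feas} by induction. Let $x(0)\in\cX$, let $h(k)$ be the artificial reference of $y^*(x(k))$, and put
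\begin{equation*}
e_k\doteq x(k)-x_{h0}(k),\qquad \delta_k\doteq x(k)-x^\circ.
\end{equation*}
Theorem \ref{thm:feas} gives
\begin{equation} \label{eq:decrease}
W_{k+1}\le W_k-\|e_k\|_Q^2.
\end{equation}
Thus $W_k$ decreases to a limit $W_\infty\ge0$, and $e_k\to0$. Since $v(k)$ is the first block of $y^*(x(k))$, \eqref{eq:growth} gives
\begin{equation} \label{eq:bounded}
\alpha\|\delta_k\|^2\le\alpha\|v(k)-v^\circ\|^2\le W_k\le W_0.
\end{equation}

For (ii), apply Lemma \ref{lem:deadbeat} with $h=h^\circ$. Any $x(0)$ with $\|\delta_0\|\le\rho$ lies in $\cX$ and has $W_0\le\gamma\|\delta_0\|^2$. By \eqref{eq:bounded}, we may take $c=\sqrt{\gamma/\alpha}$.

For (iii), let $t>0$ and $\xi\doteq x(k)+t\delta_k$. Whenever $\|e_k+t\delta_k\|\le\rho$, we have $\xi\in\cX$ and
\begin{equation} \label{eq:key}
(1+t)W_k\le W(\xi)\le W_k+\gamma\|e_k+t\delta_k\|^2.
\end{equation}
Indeed, Lemma \ref{lem:deadbeat} with $h=h(k)$ and $d=e_k+t\delta_k$ gives $\xi\in\cX$ and the upper bound, because $V(h(k))-V^\circ\le W_k$ by \eqref{eq:cost}. The lower bound is the convexity of $W$, because $x(k)=(\xi+tx^\circ)/(1+t)$ and $W(x^\circ)=0$.

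Fix any $t>0$ with $t\sqrt{W_0/\alpha}<\rho$. By \eqref{eq:bounded} and $e_k\to0$, inequality \eqref{eq:key} holds for all large $k$. Subtracting $W_k$ and letting $k\to\infty$, we obtain
\begin{equation*}
tW_\infty\le\gamma t^2W_0/\alpha.
\end{equation*}
Dividing by $t$ and letting $t\to0$ gives $W_\infty=0$. By \eqref{eq:bounded}, $v(k)\to v^\circ$.
\end{proof}

\section{Proof of the rate of convergence} \label{app:rate}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
By \eqref{eq:decrease}, it suffices to prove the first claim when $W_k>0$. Set
\begin{equation*}
t\doteq\min\Big\{\frac{\gamma\rho^2}{W_k},\frac{\alpha}{4\gamma}\Big\},\qquad s\doteq\sqrt{tW_k/\gamma}\le\rho.
\end{equation*}
Then $\|e_k+t\delta_k\|\ge s$, since either this norm exceeds $\rho$ or \eqref{eq:key} applies. By \eqref{eq:bounded},
\begin{equation*}
t\|\delta_k\|\le t\sqrt{W_k/\alpha}=s\sqrt{t\gamma/\alpha}\le s/2.
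\end{equation*}
Hence $\|e_k\|\ge s/2$. With $q\doteq\lambda_{\min}(Q)$, inequality \eqref{eq:decrease} gives $W_{k+1}\le W_k-qtW_k/(4\gamma)$. This proves the first claim with
\begin{equation*}
a=\frac{q\rho^2}{4},\qquad b=\min\Big\{\frac12,\frac{q\alpha}{16\gamma^2}\Big\}.
\end{equation*}
Since $W_k\le W_0$, we have $\min\{a,bW_k\}\ge\min\{a/W_0,b\}W_k$. Iterating and using \eqref{eq:bounded} proves the second claim.
\end{proof}

\end{document}
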